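\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,booktabs}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\av}{{\bf a}}
\newcommand{\ev}{{\bf e}}
\newcommand{\uv}{{\bf u}}
\newcommand{\xv}{{\bf x}}
\newcommand{\yv}{{\bf y}}
\newcommand{\Xm}{{\bf X}}
\newcommand{\Ym}{{\bf Y}}
\newcommand{\Wm}{{\bf W}}
\newcommand{\Jm}{{\bf J}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\ZZ}{\mathsf{ZZ}}
\newcommand{\ZV}{\overline{\mathsf{ZZ}}}
\newcommand{\WW}{\mathsf{WW}}
\newcommand{\BZ}{\mathsf{BZ}}
\newcommand{\ME}{\mathsf{ME}}
\newcommand{\Ov}{\mathsf{O}}
\newcommand{\Ms}{\mathsf{M}}
\newcommand{\hs}{\mathsf{h}}
\newcommand{\Rs}{\mathsf{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Leb}{{\rm Leb}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
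\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Ziv-Zakai Bound Dominates the Bayesian Cram\'er-Rao Bound:
A Comparison with the Weiss-Weinstein Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves general inequalities between the Ziv-Zakai bound (ZZB) and the other classical Bayesian lower bounds on the Minimum Mean Squared Error (MMSE).
First, the ZZB with two hypotheses and no valley filling is shown to be at least as large as the Bayesian Cram\'er-Rao bound, in every dimension and whenever the latter applies. For a scalar estimand, it also dominates the maximum entropy bound.
Then, for arbitrary inputs and channels, the Bobrovsky-Zakai and Weiss-Weinstein bounds with one test point are shown to be at most $4$ and $16$ times the valley-filled ZZB, respectively. The constant $4$ is optimal.
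Finally, it is shown that with two test points the Weiss-Weinstein bound can exceed the ZZB by an arbitrarily large factor, whatever the number of hypotheses.
\end{abstract}

\section{Introduction}

When the minimum mean squared error (MMSE) cannot be computed, it is replaced by a lower bound, and one has to decide which bound to use.

Two families account for most applications~\cite{VanTreesBell}. The Weiss-Weinstein family~\cite{WW88} comes from the Cauchy-Schwarz inequality. It contains the Bayesian Cram\'er-Rao bound (CRB) and the Bhattacharyya bounds~\cite{VanTrees}, the Bobrovsky-Zakai bound~\cite{BZ76}, and the Weiss-Weinstein bound (WWB) itself~\cite{WW85}. The Ziv-Zakai bound (ZZB)~\cite{ZZ69,BT74,CZZ75,Bell97} comes instead from hypothesis testing. Further bounds use the conditional entropy~\cite{CoverThomas}, or combine a divergence with a small-ball probability~\cite{CGZ16,XR17}.

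It has long been unclear how the two main families are related. In 1998, Nicholson and Vecchio wrote of the ZZB and the WWB that ``there do not appear to be any formal theoretical links''~\cite[Sec.~IV]{NV98}, and the two are usually compared one model at a time. Jeong, Dytso, and Cardone~\cite{JDC23} extended the ZZB to arbitrary input distributions and recorded the common belief that it is among the tightest bounds available. In~\cite{JDC24}, they gave numerical examples in which it beats the CRB and the maximum entropy bound. Similar numerical evidence for list estimation appears in~\cite{Merhav26}.

We know of only partial analytical comparisons. Clarkson~\cite{Clarkson19} used the Bayesian Fisher information to bound the slope of the testing error at zero separation. Integrating such a slope estimate recovers one third of the CRB. Tsang~\cite{Tsang12} derived a Cram\'er-Rao-type limit from a quantum ZZB, also with a loss in the constant. Routtenberg and Tabrikian~\cite{RT10} constructed a bound that lies above both the scalar ZZB without valley filling and certain bounds based on $L^p$ norms of the posterior. These results do not decide whether the ZZB can ever be worse than the CRB, or how far it can fall below the WWB. We answer both questions.

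\subsection{Contributions and Paper Organization}

In Section~\ref{sec:crb}, we show that the ZZB is at least the MMSE of a rearranged problem, in which the posterior along a line is made symmetric and unimodal. This yields our main result: \emph{the ZZB is never smaller than the CRB}. We also compare the ZZB with the entropy and small-ball bounds.

In Section~\ref{sec:ww}, we turn to the rest of the Weiss-Weinstein family. The valley-filled ZZB controls the bounds with one test point up to absolute constants, with no assumption on the input. This control is lost for the WWB with two test points. Table~\ref{tab} collects the results.

\begin{table}[t]
\centering
\caption{Supremum, over all models, of the ratio of each bound to the binary ZZB ($d$ is the dimension of the estimand).}
\label{tab}
\begin{tabular}{lcc}
\toprule
Bound & Valley filling & Ratio\\
\midrule
Cram\'er-Rao, any $d$ & no & $1$\\
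Maximum entropy, $d=1$ & no & $1$\\
Maximum entropy, $d=2$ & no & $\le 4/\pi$\\
Maximum entropy, $d\ge3$ & yes & $\infty$\\
Bhattacharyya, order $n$, $d=1$ & no & $\le 3\cdot 2^{n-1}$\\
Bobrovsky-Zakai, one point & yes & $4$\\
Weiss-Weinstein, one point & yes & in $[4,16]$\\
Weiss-Weinstein, two points & yes & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

The estimand is $\Xm\in\RR^d$, with $\EE\|\Xm\|^2<\infty$, and the observation $\Ym$ is arbitrary. We write $P$ for the law of $(\Xm,\Ym)$ and $P_\uv$ for the law of $(\Xm-\uv,\Ym)$. A nonzero vector $\av\in\RR^d$ selects the component $\langle\av,\Xm\rangle$ to be estimated. When $d=1$, we take $\av=1$ and omit it. The standard basis is $\ev_1,\dots,\ev_d$, and $\Leb$ is the Lebesgue measure. The valley-filling function is $\Vc_t\{g(t)\}=\sup_{t'\ge t}g(t')$.

A probability density function (pdf) $f$ on $\RR^d$ has entropy power
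\[
N(f)=\frac1{2\pi e}\exp\Big(-\frac2d\int f\ln f\Big).
\]
A locally absolutely continuous pdf on $\RR$ has Fisher information $J(f)=\int_{f>0}(f')^2/f$. We use two classical facts about pdfs with a finite second moment:
\begin{itemize}
\item {\bf F1}~\cite{CoverThomas}: $\int\|\xv\|^2f(\xv)\dd\xv\ge d\,N(f)$.
\item {\bf F2}~\cite{Stam59,Carlen91}: if $d=1$ and $J(f)<\infty$, then $N(f)J(f)\ge1$, with equality if and only if $f$ is Gaussian.
\end{itemize}

\section{ZZB, Rearrangement, and the Cram\'er-Rao Bound}
\label{sec:crb}

\subsection{Overlap Form of the ZZB}

\begin{definition}
For $t>0$ and an integer $\Ms\ge2$, let
\begin{equation}\label{eq:h}
\hs(t,\av,\Ms)=\sup\int\Big(\sum_{k=0}^{\Ms-1}{\rm d}P_{\uv_k}-\max_k{\rm d}P_{\uv_k}\Big),
\end{equation}
where the supremum is over $\uv_0,\dots,\uv_{\Ms-1}$ with $\langle\av,\uv_k\rangle=kt$. Set
\begin{align*}
\ZZ(\av,\Ms)&=\int_0^\infty\frac t2\,\frac{\hs(t,\av,\Ms)}{\Ms-1}\dd t,\\
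\ZV(\av,\Ms)&=\int_0^\infty\frac t2\,\Vc_t\Big\{\frac{\hs(t,\av,\Ms)}{\Ms-1}\Big\}\dd t .
\end{align*}
The argument $\Ms$ is omitted when $\Ms=2$.
\end{definition}

The integral in~\eqref{eq:h} is the integrated minimum error probability of the $\Ms$-ary tests in~\cite{JDC23}; see Appendix~D there. It is proved in~\cite{JDC23} that, for every $P$,
\[
{\rm mmse}(\langle\av,\Xm\rangle|\Ym)\ge\ZV(\av,\Ms)\ge\ZZ(\av,\Ms).
\]
Summing over $\av=\ev_1,\dots,\ev_d$ bounds ${\rm mmse}(\Xm|\Ym)$.

For two hypotheses, the bound is determined by the \emph{overlap}
\[
\Ov(\uv)=\int\min\{{\rm d}P,{\rm d}P_\uv\}=\Ov(-\uv),
\]
since $\hs(t,\av)=\sup_{\langle\av,\uv\rangle=t}\Ov(\uv)$. The next result allows us to work with $\Ms=2$ throughout.

\begin{proposition}\label{prop:M}
For every $P$ and every $\Ms\ge2$,
\[
\ZZ(\av)\le\ZZ(\av,\Ms)\le\frac{\pi^2}6\,\ZZ(\av).
\]
The same inequalities hold for $\ZV$.
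\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:M}.
\end{IEEEproof}

\subsection{A Rearrangement Inequality}

Fix $\uv$ with $\langle\av,\uv\rangle=1$, and define
\[
T=\langle\av,\Xm\rangle,\qquad \Wm=(\Xm-T\uv,\Ym).
\]
Thus, $\Wm$ reveals the observation and the line parallel to $\uv$ on which $\Xm$ lies. For $d=1$, it reveals only $\Ym$. Let $f_\Wm$ be the density of the absolutely continuous part of the law of $T$ given $\Wm$, and let $m_\Wm(\lambda)=\Leb\{f_\Wm>\lambda\}$.

The symmetric decreasing rearrangement $f^*_\Wm$ is obtained by replacing each level set $\{f_\Wm>\lambda\}$ with the centered interval of the same length~\cite{LiebLoss}. Its average second moment is therefore
\begin{equation}\label{eq:R}
\Rs=\EE\int x^2f^*_\Wm(x)\dd x=\frac1{12}\,\EE\int_0^\infty m_\Wm(\lambda)^3\dd\lambda .
\end{equation}

\begin{theorem}\label{thm:rearr}
For every $P$ and every $\uv$ with $\langle\av,\uv\rangle=1$,
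\[
\ZZ(\av)\ge\int_0^\infty\frac t2\,\Ov(t\uv)\dd t\ge\Rs .
\]
\end{theorem}
\begin{IEEEproof}
The first inequality holds because $\hs(t,\av)\ge\Ov(t\uv)$. Replacing $\Xm$ by $\Xm-t\uv$ replaces $T$ by $T-t$ and does not change $\Wm$. Hence, with $\Ac_\lambda=\{f_\Wm>\lambda\}$,
\begin{align*}
\Ov(t\uv)&\ge\EE\int\min\{f_\Wm(x),f_\Wm(x+t)\}\dd x\\
&=\EE\int_0^\infty\Leb\big(\Ac_\lambda\cap(\Ac_\lambda-t)\big)\dd\lambda .
\end{align*}
Let $\Ac\subset\RR$ have finite measure $m$. The map $G(x)=\Leb(\Ac\cap(-\infty,x])$ is $1$-Lipschitz, and it carries the Lebesgue measure on $\Ac$ to the Lebesgue measure on $[0,m]$. Consequently,
\begin{align*}
&\int_0^\infty\frac t2\,\Leb\big(\Ac\cap(\Ac-t)\big)\dd t
=\frac14\iint_{\Ac\times\Ac}|x-x'|\dd x\dd x'\\
&\qquad\ge\frac14\iint_{\Ac\times\Ac}|G(x)-G(x')|\dd x\dd x'=\frac{m^3}{12}.
\end{align*}
Apply this to each $\Ac_\lambda$, and use Tonelli's theorem and~\eqref{eq:R}.
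\end{IEEEproof}

\begin{remark}
Let $d=1$ and suppose that the posterior has a pdf. Then $\Rs={\rm mmse}(X^*|\Ym)$, where $X^*$ has the rearranged posterior. Any MMSE lower bound that depends on the posteriors only through the sizes of their level sets has the same value for $X$ and $X^*$. All such bounds, including those based on R\'enyi entropies of the posterior, are therefore dominated by the ZZB.
\end{remark}

\subsection{Cram\'er-Rao Bound}

We impose only the conditions that the CRB itself needs. For almost every $\yv$, the posterior has a pdf $f(\cdot|\yv)$ that is weakly differentiable on $\RR^d$, and the matrix
\[
\Jm=\EE\big[\nabla_\xv\ln f(\Xm|\Ym)\,\nabla_\xv\ln f(\Xm|\Ym)^{\mathsf T}\big]
\]
is finite. The CRB on ${\rm mmse}(\langle\av,\Xm\rangle|\Ym)$ is $\av^{\mathsf T}\Jm^{-1}\av$.

\begin{theorem}\label{thm:crb}
Under these conditions, for every $d$ and $\av$,
\begin{equation}\label{eq:crb}
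\ZZ(\av)\ge\av^{\mathsf T}\Jm^{-1}\av .
\end{equation}
In particular, $\sum_i\ZZ(\ev_i)\ge{\rm tr}(\Jm^{-1})$. For $d=1$, equality holds if and only if the posterior is almost surely Gaussian with a variance that does not depend on $\Ym$. In that case, both bounds equal the MMSE.
\end{theorem}
\begin{IEEEproof}
Take any $\uv$ with $\langle\av,\uv\rangle=1$. The pdf $f_\Wm$ is the normalized restriction of $f(\cdot|\Ym)$ to a line parallel to $\uv$. On almost every such line, a weakly differentiable function has a locally absolutely continuous version with derivative $\langle\uv,\nabla_\xv f\rangle$. The score of $f_\Wm$ at $T$ is thus $\langle\uv,\nabla_\xv\ln f(\Xm|\Ym)\rangle$, and so
\[
\EE[J(f_\Wm)]=\uv^{\mathsf T}\Jm\uv .
\]
Every pdf has positive Fisher information and $\av$ is arbitrary, so this also shows that $\Jm$ is invertible. Now,
\begin{align}
\ZZ(\av)\overset{\rm(a)}{\ge}\Rs&\overset{\rm(b)}{\ge}\EE[N(f_\Wm)]\nonumber\\
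&\overset{\rm(c)}{\ge}\EE\Big[\frac1{J(f_\Wm)}\Big]
\overset{\rm(d)}{\ge}\frac1{\uv^{\mathsf T}\Jm\uv},\label{eq:chain}
\end{align}
where (a) is Theorem~\ref{thm:rearr}; (b) is {\bf F1} applied to $f^*_\Wm$, which has the same entropy as $f_\Wm$; (c) is {\bf F2}; and (d) is Jensen's inequality. The choice $\uv=\Jm^{-1}\av/(\av^{\mathsf T}\Jm^{-1}\av)$ gives~\eqref{eq:crb}.

Let $d=1$. Equality in (c) makes the posterior Gaussian, and equality in (d) makes its variance constant. Conversely, for such posteriors the CRB equals the MMSE, and the ZZB lies between the two.
\end{IEEEproof}

\begin{remark}
Steps (c) and (d) are the known passage from entropy to Fisher information~\cite{Efroimovich79,Aras19}. The new step is (a). The inequality appears only after integration in $t$: the overlap need not dominate that of a Gaussian with the same Fisher information, since it vanishes for large $t$ when the prior has bounded support. Note also that the optimization in~\eqref{eq:h} can be skipped. Shifts along $\Jm^{-1}\av$ are enough for~\eqref{eq:crb}.
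\end{remark}

\subsection{Entropy and Small-Ball Bounds}

Assume that the posterior has a pdf. We consider the maximum entropy bound in the form $\ME=d\,\EE[N(f(\cdot|\Ym))]$. By Jensen's inequality, it is at least as large as the usual form based on the conditional entropy.

The divergence bounds of~\cite{CGZ16,XR17} start from a data processing inequality. It supplies a nondecreasing function $\Gamma:[0,1]\to[0,1]$ such that $P(\mathcal E)\le\Gamma\big((P_X\times P_\Ym)(\mathcal E)\big)$ for all events $\mathcal E$, where $P_X$ and $P_\Ym$ are the marginals. With $\beta(\rho)=\sup_c\Pr(|X-c|\le\rho)$, the resulting MMSE bound is
\[
\mathsf{SB}=\int_0^\infty2\rho\,\big(1-\Gamma(\beta(\rho))\big)\dd\rho .
\]

\begin{corollary}
Let $d=1$. Then $\ZZ\ge\ME$. If the prior pdf is unimodal, then also $\ZZ\ge\mathsf{SB}$ for every such $\Gamma$.
\end{corollary}
\begin{IEEEproof}
The first claim consists of steps (a) and (b) in~\eqref{eq:chain}, which need no smoothness. For the second, let $\mathcal B(\yv)$ be a set of length $2\rho$ on which $f(\cdot|\yv)$ takes its largest values, with ties resolved in favor of smaller $|x|$. By unimodality, every set of length $2\rho$ has prior probability at most $\beta(\rho)$. Hence,
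\[
\Pr(|X^*|\le\rho)=\Pr(X\in\mathcal B(\Ym))\le\Gamma(\beta(\rho)).
\]
It follows that $\ZZ\ge\Rs=\int_0^\infty2\rho\Pr(|X^*|>\rho)\dd\rho\ge\mathsf{SB}$.
\end{IEEEproof}

Unlike Theorem~\ref{thm:crb}, the comparison with the entropy bound depends on the dimension.

\begin{proposition}\label{prop:dim}
If $d=2$, then $\sum_i\ZZ(\ev_i)\ge\frac\pi4\ME$. For each $d\ge3$, the ratio $\ME/\sum_i\ZV(\ev_i)$ is unbounded.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:dim}.
\end{IEEEproof}

\section{Comparison with the Weiss-Weinstein Family}
\label{sec:ww}

Let $L_\uv$ be the density, with respect to $P$, of the absolutely continuous part of $P_\uv$. When a joint pdf or probability mass function (pmf) $f$ exists, $L_\uv=f(\Xm+\uv,\Ym)/f(\Xm,\Ym)$.

\begin{definition}
For a test point $\uv$ and $0<s<1$, let $\psi_{\uv,s}=L_\uv^s-L_{-\uv}^{1-s}$. The WWB and the Bobrovsky-Zakai bound are\footnote{The expectations are under $P$, so posteriors without full support are covered; see~\cite{CRE17}. A ratio with zero numerator or infinite denominator is read as zero.}
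\begin{align*}
\WW(\av;\uv,s)&=\frac{\langle\av,\uv\rangle^2\,(\EE[L_\uv^s])^2}{\EE[\psi_{\uv,s}^2]},\\
\BZ(\av;\uv)&=\frac{\langle\av,\uv\rangle^2}{\EE[(L_\uv-1)^2]},
\end{align*}
where the second bound requires $P_\uv\ll P$. With two test points, the WWB is
\[
\WW_2=\sup_{c_1,c_2\in\RR}\frac{\big(\sum_{i=1}^2c_i\langle\av,\uv_i\rangle\,\EE[L_{\uv_i}^{s_i}]\big)^2}{\EE\big[(\sum_{i=1}^2c_i\psi_{\uv_i,s_i})^2\big]} .
\]
\end{definition}

\subsection{One Test Point}

\begin{theorem}\label{thm:one}
For every $d$, $P$, $\av$, $\uv$, and $s\in(0,1)$,
\begin{equation}\label{eq:ww}
\WW(\av;\uv,s)\le16\,\ZV(\av).
\end{equation}
Moreover, whenever $P_\uv\ll P$,
\begin{equation}\label{eq:bz}
\BZ(\av;\uv)\le4\,\ZV(\av).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:one}.
\end{IEEEproof}

The following examples show that the constant in~\eqref{eq:bz} is optimal, that the constant in~\eqref{eq:ww} cannot be smaller than $4$, and that~\eqref{eq:ww} has no converse.

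\noindent{\bf Example.} Let $\Ym$ be constant and $\Pr(X=k)=(1-q)q^k$ for $k\ge0$. The test point $-1$ gives $\BZ=q/(1-q)$. We have $\Ov(j)=q^j$ at positive integers $j$, and the overlap vanishes off the integers. Hence,
\[
\ZV=\frac14\sum_{j\ge1}(2j-1)q^j,\qquad
\frac{\BZ}{\ZV}=\frac{4(1-q)}{1+q},
\]
and the ratio tends to $4$ as $q\to0$. Similarly, for $X\sim{\rm Ber}(p)$ with $p\le1/2$, the test point $1$ gives $\WW=p(1-p)$ for every $s$, whereas $\ZV=p/4$. In both cases $\ZZ=0$, so valley filling cannot be dropped from Theorem~\ref{thm:one}.

\noindent{\bf Example.} Let $X\sim{\rm Ber}(1/2)$. The channel erases $X$ with probability $\eta$, and otherwise flips it with probability $\eta^2/4$. Then $\ZV=\Ov(1)/4\ge\eta/8$. Only the test points $\pm1$ give a nonzero WWB, and by symmetry we may take $1$. With $Q=\Pr(X=1|Y)$ and $g=(1-Q)^{1-s}Q^s$,
\[
\WW=\frac{(\EE[g])^2}{B},\qquad B=\EE\Big[\frac{g^2}{Q(1-Q)}\Big].
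\]
Since $Q$ and $1-Q$ have the same law, $B\ge1$. Separating the erasures gives $\EE[g]\le\frac\eta2+\frac\eta2\sqrt B$. Thus $\WW\le\eta^2$ for all $s$, and the ZZB exceeds the best one-point WWB by a factor of at least $1/(8\eta)$.

\subsection{Two Test Points}

One might expect Theorem~\ref{thm:one} to extend to several test points, with a constant that depends on their number. This fails already for two. The ZZB uses the same shift for every observation, while two test points can follow a path that depends on the observation.

\begin{theorem}\label{thm:two}
For every integer $n\ge2$, there is a scalar model such that, with test points $1$ and $\sqrt2$ and $s_1=s_2=1/2$,
\[
\WW_2\ge\frac{n^2}{12}\qquad\text{and}\qquad\sup_{\Ms\ge2}\ZV(\Ms)\le\frac{\pi^2n}3 .
\]
\end{theorem}
\begin{IEEEproof}
Let $\Theta$ be uniform on $[0,1]$. Given $\Theta$, let $Y_1,\dots,Y_{2n}$ be independent, each equal to $\sqrt2$ with probability $\Theta$ and to $1$ otherwise. The observation is $\Ym=(Y_1,\dots,Y_{2n})$. Put $S_j=Y_1+\dots+Y_j$ and $v_j=\min\{j,2n-j\}$ for $0\le j\le2n$. Let $I$ be independent of $\Ym$, with
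\[
\Pr(I=j)=p_j=\frac{v_j^2}{Z},\qquad Z=\frac{n(2n^2+1)}3,
\]
and set $X=S_I$.

Since $1$ and $\sqrt2$ are rationally independent, a difference $S_j-S_i$ determines both $j-i$ and the number of steps of size $\sqrt2$ that it contains. In particular, for $u\in\{1,\sqrt2\}$,
\[
L_u^{1/2}=\frac{v_{I+1}}{v_I}\ind\{Y_{I+1}=u\},\quad
L_{-u}^{1/2}=\frac{v_{I-1}}{v_I}\ind\{Y_I=u\}.
\]
Take $c_1=c_2=1$. The two functions $\psi$ add up to $(v_{I+1}-v_{I-1})/v_I$, whose second moment is $8(n-1)/Z$. The sum in the numerator of $\WW_2$ is at least
\[
\frac1Z\sum_jv_jv_{j+1}=\frac{2n(n^2-1)}{3Z}.
\]
Therefore, for $n\ge2$,
\[
\WW_2\ge\frac{n(n-1)(n+1)^2}{6(2n^2+1)}\ge\frac{n^2}{12}.
\]

On the other hand, for $t>0$,
\[
\Ov(t)=\sum_{i<j}\min\{p_i,p_j\}\Pr(S_j-S_i=t).
\]
If $\Ov(t)>0$, then $t=(m-k)+k\sqrt2$ for unique integers $0\le k\le m\le2n$, and only the terms with $j-i=m$ contribute. Among any $m$ given steps, the number of steps of size $\sqrt2$ is uniform on $\{0,\dots,m\}$. Hence,
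\[
\Ov(t)\le\frac1{m+1}\le\frac{\sqrt2}{t}\,\ind\{t\le2\sqrt2\,n\}.
\]
The last expression is nonincreasing in $t$, so it also bounds $\Vc_t\{\Ov(t)\}$. Integration gives $\ZV\le2n$, and Proposition~\ref{prop:M} covers all $\Ms$.
\end{IEEEproof}

\subsection{Higher-Order Derivatives}

In contrast, finitely many derivatives cannot produce an unbounded gain. Let $d=1$, and suppose that $f(\cdot|\yv)$ has integrable weak derivatives up to order $n$. The Bhattacharyya bound of order $n$ is
\[
\mathsf B_n=\sup_{c_2,\dots,c_n}\frac1{\EE[\psi^2]},\quad
\psi=\sum_{j=1}^nc_j\frac{f^{(j)}(X|\Ym)}{f(X|\Ym)},\quad c_1=1 .
\]

\begin{proposition}\label{prop:bhatt}
For every $n\ge1$, $\mathsf B_n\le3\cdot4^{\lfloor(n-1)/2\rfloor}\,\ZZ$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:bhatt}.
\end{IEEEproof}

\section{Conclusion}

We have shown that the simplest form of the ZZB is never worse than the Bayesian CRB. For a scalar estimand, it is strictly better unless the CRB is already exact, and it also dominates the maximum entropy bound. With valley filling, the ZZB loses at most a constant factor against the one-point WWB and can gain an unbounded factor. Against the two-point WWB, it can lose an unbounded factor.

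We have not determined the best constants in~\eqref{eq:ww}, in Proposition~\ref{prop:dim} for $d=2$, or in Proposition~\ref{prop:bhatt}. We also do not know whether the Bobrovsky-Zakai bound with a fixed number of test points is always at most a constant times $\ZV$.

\appendices

\section{Proof of Proposition~\ref{prop:M}}\label{app:M}

Nonnegative numbers $b_0,\dots,b_{\Ms-1}$ satisfy
\begin{align*}
\sum_{k=0}^{\Ms-2}\min\{b_k,b_{k+1}\}&\le\sum_kb_k-\max_kb_k\\
&\le\sum_{j<k}\min\{b_j,b_k\}.
\end{align*}
To see this, fix a maximizing index. For the first inequality, bound each minimum by the entry farther from that index. For the second, keep only the pairs that contain it.

Apply these inequalities to the densities of the $P_{\uv_k}$ with respect to their sum, and note that $\int\min\{{\rm d}P_{\uv_j},{\rm d}P_{\uv_k}\}=\Ov(\uv_k-\uv_j)$. For the lower bound, take $\uv_k=k\uv$. For the upper bound, note that each value of $k-j$ occurs at most $\Ms-1$ times. We obtain
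\[
\hs(t,\av)\le\frac{\hs(t,\av,\Ms)}{\Ms-1}\le\sum_{k\ge1}\hs(kt,\av).
\]
These inequalities persist when every term is valley-filled. Multiply by $t/2$ and integrate. The $k$th term on the right gives $k^{-2}$ times the binary bound, and $\sum_kk^{-2}=\pi^2/6$.

\section{Proof of Proposition~\ref{prop:dim}}\label{app:dim}

Let $d=2$ and $m(\lambda)=\Leb\{f(\cdot|\Ym)>\lambda\}$. Decomposing into level sets gives
\[
\int_{\RR^2}\Ov(\uv)\dd\uv=\EE\int_0^\infty m(\lambda)^2\dd\lambda\ge2\pi\,\ME .
\]
The inequality is {\bf F1} for the radial rearrangement of the posterior, since a centered disc of area $m$ has second moment $m^2/(2\pi)$. Also, $\Ov(\uv)\le\hs(|u_1|,\ev_1)$, and so
\[
\int_{|u_2|\le|u_1|}\Ov(\uv)\dd\uv\le4\int_0^\infty t\,\hs(t,\ev_1)\dd t=8\,\ZZ(\ev_1).
\]
The rest of the plane contributes at most $8\,\ZZ(\ev_2)$. This proves the first claim.

Now let $d\ge3$. Divide $[0,n)^d$ into $n^d$ unit cubes. Let $\Ym$ be a uniformly random collection of $n^{d-2}$ of these cubes, and let $\Xm$ be uniform on their union. Then
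\[
\ME=\frac{d}{2\pi e}\,n^{2(d-2)/d}\to\infty\quad\text{as }n\to\infty.
\]
Here $\Ov(\uv)$ is the probability that $\Xm+\uv$ lies in the union. It is zero if $|u_i|\ge n$. If $|u_i|\ge1$, then $\Xm+\uv$ is outside the cube that contains $\Xm$, and hence
\[
\Ov(\uv)\le\frac{n^{d-2}-1}{n^d-1}\le n^{-2}.
\]
Thus $\ZV(\ev_i)\le\frac14+\frac{n^2}4n^{-2}=\frac12$ for every $n$ and $i$.

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

We may assume that $\tau=\langle\av,\uv\rangle\ne0$. We first reduce the problem to the integers. Define
\[
K=\lfloor\langle\av,\Xm\rangle/\tau\rfloor,\qquad\Wm=(\Xm-K\uv,\Ym),
\]
and let $p_k=\Pr(K=k|\Wm)$, which is a random pmf on $\mathbb Z$. The map $(\Xm,\Ym)\mapsto(K,\Wm)$ is one-to-one. Replacing $\Xm$ by $\Xm-j\uv$ replaces $K$ by $K-j$ and does not change $\Wm$. Therefore, with no assumption on $P$,
\begin{equation}\label{eq:lattice}
L_{\pm\uv}=\frac{p_{K\pm1}}{p_K},\qquad\Ov(j\uv)=\EE[o_j],
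\end{equation}
where $o_j=\sum_k\min\{p_k,p_{k+j}\}$. For $\lambda>0$, the set $\Ac_\lambda=\{k:p_k>\lambda\}$ is finite. For any weights $w_j\ge0$,
\begin{equation}\label{eq:pairs}
\sum_{j\ge1}w_jo_j=\int_0^\infty\sum_{\substack{k,k'\in\Ac_\lambda\\k<k'}}w_{k'-k}\dd\lambda .
\end{equation}

\subsection{Proof of~\eqref{eq:bz}}

The condition $P_\uv\ll P$ says that, almost surely, $p_{k+1}>0$ implies $p_k>0$. For $p_k>0$, let $r_k$ be the number of indices $j$ with $p_j>p_k$.

Suppose that $\Ac_\lambda$ is nonempty, and let $k+1$ be its smallest element. Then $0<p_k\le\lambda<p_{k+1}$ and $r_k\ge|\Ac_\lambda|$. Integrating over $\lambda$ gives
\[
\sum_{k:p_k>0}r_k\,|p_{k+1}-p_k|\ge\int_0^\infty|\Ac_\lambda|\dd\lambda=1 .
\]
Thus $\EE[r_K|L_\uv-1|]\ge1$. By the Cauchy-Schwarz inequality, $\BZ(\av;\uv)\le\tau^2\,\EE[r_K^2]$.

Next, if $|\Ac_\lambda|=n$, then
\[
\sum_{k\in\Ac_\lambda}r_k^2\le\sum_{j=0}^{n-1}j^2\le\sum_{\substack{k,k'\in\Ac_\lambda\\k<k'}}\big(2(k'-k)-1\big).
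\]
The second inequality holds because the $(j+1)$th element from the left has $j$ predecessors, at distinct positive integer distances, and $1+3+\dots+(2j-1)=j^2$. By~\eqref{eq:lattice} and~\eqref{eq:pairs},
\[
\EE[r_K^2]\le\sum_{j\ge1}(2j-1)\,\Ov(j\uv).
\]
Lemma~\ref{lem:valley} with $c=1$ now gives~\eqref{eq:bz}.

\subsection{Proof of~\eqref{eq:ww}}

Let $g_k=p_k^{1-s}p_{k+1}^s$. By~\eqref{eq:lattice},
\[
\EE[L_\uv^s]=\EE[L_{-\uv}^{1-s}]=\EE\sum_kg_k,\quad
\psi_{\uv,s}=\frac{g_K-g_{K-1}}{p_K}.
\]
In particular, the WWB does not change when $(\uv,s)$ is replaced by $(-\uv,1-s)$. We may therefore assume that $s\ge1/2$. With $\varphi_k$ and $w_j$ as in Lemma~\ref{lem:seq},
\begin{align*}
\tfrac34\,\EE[L_\uv^s]&\le\EE\big[\varphi_K|\psi_{\uv,s}|\big],\\
\EE[\varphi_K^2]&\le\sum_{j\ge1}w_j\,\Ov(j\uv).
\end{align*}
The Cauchy-Schwarz inequality then gives
\[
\WW(\av;\uv,s)\le\frac{16}9\,\tau^2\sum_{j\ge1}w_j\,\Ov(j\uv).
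\]
We have $w_1=2\le\frac94$, and for $n\ge2$,
\[
\sum_{j\le n}w_j=2n^2+2n-5=\frac{9n^2}4-\frac{(n-4)^2}4-1 .
\]
Hence Lemma~\ref{lem:valley} applies with $c=9/4$. The resulting constant is $\frac{16}9\cdot4\cdot\frac94=16$.

\section{Proof of Proposition~\ref{prop:bhatt}}\label{app:bhatt}

Fix the coefficients, and let $C(z)=\sum_jc_jz^{j-1}$, so that $C(0)=1$. Write $\partial$ for differentiation. Factor $C$ into real linear factors and $m\le\lfloor(n-1)/2\rfloor$ irreducible quadratic factors, each equal to $1$ at $z=0$. We attach a pdf to each factor.

For a factor $1+bz$ with $b\neq0$, take $v(x)=|b|^{-1}e^{-x/b}\ind\{x/b>0\}$. It satisfies $(1+b\partial)v=\delta_0$.

For a factor proportional to $(z+\alpha)^2+\omega^2$ with $\omega>0$, take $v$ proportional to $\tilde v(x)=e^{-\alpha x}\sin(\omega x)\ind\{0\le x\le\pi/\omega\}$. Since
\[
\big((\partial+\alpha)^2+\omega^2\big)\tilde v=\omega\big(\delta_0+e^{-\alpha\pi/\omega}\delta_{\pi/\omega}\big),
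\]
the factor maps $v$ to a positive measure with two atoms. This measure has mass one because the factor equals $1$ at zero.

Let $\kappa$ be the convolution of all these pdfs, with $\kappa=\delta_0$ if $C=1$. Then $\nu=C(\partial)\kappa$ is a probability measure supported on at most $2^m$ points. One of them has mass at least $2^{-m}$.

Now fix $\yv$, and put $f=f(\cdot|\yv)$, $q=C(\partial)f$, and $\varepsilon^2=\EE[\psi^2|\Ym=\yv]$. The derivatives of $f$ vanish almost everywhere on $\{f=0\}$, so $q'=\psi f$. As $q$ and $q'$ are integrable, $\|q\|_\infty\le\|q'\|_1/2\le\varepsilon/2$. Because $f\ge0$ and $\nu*f=\kappa*q$, we get
\[
2^{-m}\|f\|_\infty\le\|\nu*f\|_\infty\le\varepsilon/2 .
\]
The function $\lambda\mapsto\Leb\{f>\lambda\}$ has integral one over $[0,\|f\|_\infty]$. Jensen's inequality therefore yields
\[
\frac1{12}\int_0^\infty\Leb\{f>\lambda\}^3\dd\lambda\ge\frac1{12\|f\|_\infty^2}\ge\frac1{3\cdot4^m\varepsilon^2}.
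\]
Average over $\Ym$. Theorem~\ref{thm:rearr} and Jensen's inequality give $\ZZ\ge1/(3\cdot4^m\,\EE[\psi^2])$. Taking the supremum over the coefficients finishes the proof.

\section{Ancillary Lemmas}

\subsection{Lemma~\ref{lem:valley}}

\begin{lemma}\label{lem:valley}
Let $\tau=\langle\av,\uv\rangle\ne0$. If $w_j\ge0$ and $\sum_{j\le n}w_j\le cn^2$ for all $n\ge1$, then
\[
\tau^2\sum_{j\ge1}w_j\,\Ov(j\uv)\le4c\,\ZV(\av).
\]
\end{lemma}
\begin{IEEEproof}
The function $H(t)=\Vc_t\{\hs(t,\av)\}$ is nonincreasing, and $\Ov(j\uv)\le H(j|\tau|)$. For each $\theta>0$, the set $\{j\ge1:H(j|\tau|)>\theta\}$ is an initial segment. On any initial segment, the sum of $w_j$ is at most the sum of $c(2j-1)$. Integrating over $\theta$ gives
\begin{align*}
\sum_jw_jH(j|\tau|)&\le c\sum_j(2j-1)H(j|\tau|)\\
&\le\frac{4c}{\tau^2}\sum_j\int_{(j-1)|\tau|}^{j|\tau|}\frac t2\,H(t)\dd t ,
\end{align*}
and the last sum equals $\ZV(\av)$.
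\end{IEEEproof}

\subsection{Lemma~\ref{lem:seq}}

\begin{lemma}\label{lem:seq}
Let $p$ be a pmf on $\mathbb Z$, let $1/2\le s<1$, and let $g_k=p_k^{1-s}p_{k+1}^s$. Set $w_1=2$, $w_2=5$, and $w_j=4j$ for $j\ge3$. There are numbers $\varphi_k\ge0$, depending measurably on $p$, such that
\begin{align}
\frac34\sum_kg_k&\le\sum_{k:p_k>0}\varphi_k\,|g_k-g_{k-1}|,\label{eq:gain}\\
\sum_kp_k\varphi_k^2&\le\sum_{j\ge1}w_jo_j .\label{eq:cost}
\end{align}
\end{lemma}
\begin{IEEEproof}
\emph{Construction.} Let $F_k=\max\{p_k,p_{k+1}\}$. For $0<\lambda<F_k$, define
\[
\ell_k(\lambda)=\max\{j\ge0:F_{k-j},\dots,F_k\text{ all exceed }\lambda\},
\]
which is nonincreasing in $\lambda$. Let $D_k$ be the average of $\ell_k$ over $(0,F_k)$, with $D_k=0$ if $F_k=0$. Then
\begin{equation}\label{eq:tail}
D_kF_k=\sum_{j\ge1}\min_{k-j\le i\le k}F_i\le\sum_i\min\{F_i,F_k\}.
\end{equation}
Since $\sum_iF_i\le2$, each $D_k$ is finite. Call $k$ an \emph{ascent} if $F_k>F_{k-1}$, that is, if $p_{k+1}>\max\{p_{k-1},p_k\}$. We set
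\[
\varphi_k=D_{k-1}+\ind\{k\text{ is an ascent}\}.
\]

\emph{Proof of~\eqref{eq:gain}.} We claim that, for every $k$,
\begin{equation}\label{eq:step}
\tfrac34g_k+D_{k-1}g_{k-1}-D_kg_k\le\varphi_k|g_k-g_{k-1}| .
\end{equation}
If $p_k=0$, then $g_k=g_{k-1}=0$ and both sides vanish. Assume that $p_k>0$, and write $D=D_{k-1}$. Observe that $\ell_k(\lambda)=\ell_{k-1}(\lambda)+1$ for $\lambda<\min\{F_{k-1},F_k\}$, while $\ell_k(\lambda)=0$ for $F_{k-1}\le\lambda<F_k$.

Suppose that $k$ is not an ascent. Then $F_k\le F_{k-1}$, and the monotonicity of $\ell_{k-1}$ gives $D_k\ge D+1$. The left side of~\eqref{eq:step} is thus at most $D(g_{k-1}-g_k)$, which proves the claim.

Suppose that $k$ is an ascent, and let $r=\sqrt{F_{k-1}/F_k}<1$. Then $D_k=r^2(D+1)$. Since $s\ge1/2$,
\[
\frac{g_{k-1}}{g_k}=\frac{p_{k-1}^{1-s}\,p_k^{2s-1}}{p_{k+1}^s}\le\Big(\frac{F_{k-1}}{F_k}\Big)^s\le r .
\]
The right side of~\eqref{eq:step} minus the left side is therefore
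\begin{align*}
&\big[(D+1)(1+r^2)-\tfrac34\big]g_k-(2D+1)g_{k-1}\\
&\qquad\ge\big[D(1-r)^2+(r-\tfrac12)^2\big]g_k\ge0 .
\end{align*}

Now sum~\eqref{eq:step} over $-n\le k\le n$. The terms containing $D$ telescope, and their sum is at least $-D_ng_n\ge-D_nF_n$. This tends to zero by~\eqref{eq:tail} and dominated convergence, which proves~\eqref{eq:gain}.

\emph{Proof of~\eqref{eq:cost}.} Split $\Ac_\lambda=\{k:p_k>\lambda\}$ into \emph{clusters}, by cutting wherever two consecutive elements differ by more than $2$. For $k\in\Ac_\lambda$, let $b_\lambda(k)$ be the smallest element of its cluster. We have $F_i>\lambda$ for $b_\lambda(k)-1\le i\le k-1$, and $F_i\le\lambda$ for $i=b_\lambda(k)-2$. Hence $\ell_{k-1}(\lambda)=k-b_\lambda(k)$. Also, if $k\in\Ac_\lambda$ is an ascent, then $k+1\in\Ac_\lambda$.

Let $p_k>0$. Since $p_k\le F_{k-1}$ and $\ell_{k-1}$ is nonincreasing, $D_{k-1}$ is at most the average of $\ell_{k-1}$ over $(0,p_k)$. Jensen's inequality gives
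\[
p_k\varphi_k^2\le\int_0^{p_k}\big(k-b_\lambda(k)+\ind\{k+1\in\Ac_\lambda\}\big)^2\dd\lambda .
\]
In view of~\eqref{eq:pairs}, it remains to show that each cluster $x_0<\dots<x_n$ satisfies
\begin{equation}\label{eq:cluster}
\sum_{j=0}^n\big(x_j-x_0+\ind\{\gamma_j=1\}\big)^2\le\sum_{i<j}w_{x_j-x_i},
\end{equation}
where $\gamma_j=x_{j+1}-x_j\in\{1,2\}$ for $j<n$, and $\gamma_n=\infty$.

We distribute the left side of~\eqref{eq:cluster} among the pairs $(i,j)$. By telescoping,
\[
(x_j-x_0)^2=\sum_{i<j}\gamma_i\big(2(x_j-x_i)-\gamma_i\big),
\]
and we assign the $i$th term to $(i,j)$. If $\gamma_j=1$, the $j$th square in~\eqref{eq:cluster} contains the additional amount $1+\sum_{i<j}2\gamma_i$. Of this, we assign $1$ to $(j,j+1)$ and $2\gamma_i$ to $(i,j+1)$.

A pair at distance $\Delta=x_j-x_i$ then receives:
\begin{itemize}
\item $1+1=2$, if $\Delta=1$;
\item $4$, if $\Delta=2$ and $j=i+1$;
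\item $3+2=5$, if $\Delta=2$ and $j=i+2$;
\item at most $\gamma_i(2\Delta-\gamma_i)+2\gamma_i\le4\Delta$, if $\Delta\ge3$.
\end{itemize}
In every case the amount is at most $w_\Delta$. This proves~\eqref{eq:cluster}, and hence~\eqref{eq:cost}.
\end{IEEEproof}

\end{document}
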